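# Optimal Precision of Robust Approximate Simulation for Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate simulation allows a piecewise affine (PWA) system to be controlled through a simpler abstraction. However, the existing error bound grows with the state of the abstraction and comes with no converse. In this paper, we determine the optimal order of the precision. We assume a bounded or convex polyhedral workspace of dimension $d$, and a polyhedral set of uniformly stabilizable set-points that satisfies Lipschitz and growth conditions. We consider *steady* simulation relations, whose precision also bounds the distance of the plant from the set-points and its displacement per unit time. First, for an integrator abstraction of speed $\nu\le1$, we prove that either no finite precision is possible, or the optimal disturbance-free precision is of order $\nu^\alpha$ with
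$$\alpha\in\{0,\tfrac12,\tfrac23,\dots,\tfrac d{d+1},1\}.$$
Finite games decide which case holds. Then, in the finite case, we construct a causal interface with error $O(\nu^\alpha+\bar c)$ under disturbances of size $\bar c$. It serves every linear or PWA abstraction whose output moves in the workspace at speed at most $\nu$, and its error bound does not involve the abstract state. Examples show that every exponent occurs, and that the fractional ones can be unavoidable even without steadiness.

## I. Introduction

Piecewise affine (PWA) systems describe plants with contacts, dead zones and several operating modes [1]. Planning directly on such models is expensive. It is therefore attractive to plan on a simple model and let a low-level controller follow the plan.

Approximate simulation makes this approach rigorous. An *interface* keeps the output of the concrete system within a guaranteed distance, the *precision*, of the output of an *abstraction*. For linear systems, the interface is built from a linear embedding that solves the regulator equations [2]. This construction has been extended to disturbances [3] and to more general relations [4], and a converse is known for simulation functions of quadratic type [5]. For nonlinear systems, Niu, Girard and Scarciotti [6] give sufficient conditions based on a differentiable embedding that solves an invariance equation.

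The closest work is that of Song, Kurtz, Welikala, Antsaklis and Lin [7], who treat PWA systems. Their Theorems 1 and 2 assume regulator equations in each mode and a piecewise quadratic Lyapunov function. The resulting precision contains a term in the size $\|x_2\|_\infty$ of the abstract state, and an additive constant on cells that are not cones at the origin. Thus it need not become small when the abstraction slows down. Improving this bound is left open in [7].

We determine when these terms can be removed and what replaces them. Our standing hypothesis (Assumption 1) is that the plant can be stabilized uniformly at the points of a polyhedral set, with Lipschitz and growth conditions on the output. The plant may be discontinuous, and no embedding is assumed. Under this hypothesis, our contributions are as follows.

1. For the integrator abstraction, we characterize when a steady simulation relation of finite precision exists. When it does, the optimal disturbance-free precision at small speed $\nu$ is $\Theta(\nu^\alpha)$, where $\alpha$ is one of $d+2$ values and is computable from rational data (Theorem 1).
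2. In that case, one causal interface attains the upper bound, with a linear disturbance gain, for all linear and PWA abstractions whose outputs obey the speed and workspace constraints. When the workspace is the whole output space, no stabilized linear abstraction with full-rank DC gain has a better exponent among steady relations (Theorem 2).
3. Every exponent occurs. For each fractional exponent, we give a plant on which no simulation relation, steady or not, does better (Proposition 1).

A dead zone suggests where fractional exponents come from. Crossing it at speed $\delta$ takes time of order $1/\delta$, during which the abstraction moves by about $\nu/\delta$. The two quantities balance at $\delta=\sqrt\nu$. We show that a nested version of this effect is the only source of intermediate rates.

Several ingredients are borrowed. Lifting output paths through a map with no continuous inverse is studied in redundancy resolution [8], [9]. Switching between set-point controllers is a form of sequential composition [10]. Planner–tracker games appear in [11], and predecessor operators for safety games are standard [12]. To our knowledge, the multiscale games below and the classification of exponents are new.

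Section II formulates the problem, Section III proves the main results, Section IV gives examples, and Section V concludes.

## II. Background

### A. Problem Formulation

The concrete system is
$$\Sigma:\quad \dot x_1=A_ix_1+B_iu_1+f_i+c,\qquad y_1=h(x_1)=C_ix_1+h_i,\qquad x_1\in\mathcal X_i. \tag{1}$$
The finitely many closed polyhedral cells $\mathcal X_i$ have nonempty, disjoint interiors and cover $\mathbb R^n$. On shared boundaries, $h$ uses the smallest index. The output lies in $\mathbb R^k$, the measurable disturbance satisfies $\|c(t)\|\le\bar c$, and solutions are understood in the sense of Filippov.

The abstraction is a linear system
$$\Sigma':\quad \dot x_2=Fx_2+Gu_2,\qquad y_2=Hx_2, \tag{2}$$
or a PWA system with state $x_2$ and output $y_2\in\mathbb R^k$. The *integrator* is the case $F=0$, $G=H=I$.

A *polyhedral set* is a finite union of closed convex polyhedra. We fix a polyhedral workspace $\mathcal Y\subseteq\mathbb R^k$ of dimension $d\ge1$ that is bounded or convex. A trajectory of the abstraction is *admissible at speed $\nu>0$* if its output stays in $\mathcal Y$ and is $\nu$-Lipschitz in time.

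**Assumption 1.** There are a nonempty polyhedral set $\mathcal E\subseteq\mathbb R^n$ of *set-points* with $h(\mathcal E)\subseteq\mathcal Y$, and constants $\gamma\ge1$, $\lambda>0$, such that the following hold for every $\xi\in\mathcal E$.

- (A1) Under some feedback $u_1=\kappa(x_1,\xi)$, solutions exist for all initial states, disturbances and times, and all of them satisfy
$$\|x_1(t)-\xi\|\le\gamma e^{-\lambda t}\|x_1(0)-\xi\|+\gamma\bar c.$$
- (A2) $\|h(x)-h(\xi)\|\le\gamma\|x-\xi\|$ for all $x\in\mathbb R^n$, and $\|\xi\|\le\gamma(1+\|h(\xi)\|)$.

**Remark 1.** Suppose that $M\succ0$ and gains $K_i$ satisfy
$$M(A_i+B_iK_i)+(A_i+B_iK_i)^TM\preceq-2\lambda M\quad\text{for all }i. \tag{3}$$
Then $(x_1-\xi)^TM(x_1-\xi)$ certifies (A1) in two common situations.

(a) The vector field is continuous, $B_i=B$, $K_i=K$, and each $\xi$ is an equilibrium for some input $u_\xi$. Take $\kappa=u_\xi+K(x_1-\xi)$. The undisturbed velocity is then a convex combination of the vectors $(A_i+BK)(x_1-\xi)$, as in [13].

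(b) $f_i=0$, $h_i=0$, and a common $P$ satisfies $C_iP=I$ and $A_iP+B_iQ_i=0$. Take $\mathcal E=P\mathcal Y$ and $\kappa(x_1,Py)=Q_iy+K_i(x_1-Py)$ on $\mathcal X_i$. Here the plant may be discontinuous, and (A2) also holds.

Assumption 1 replaces the matrix inequalities of [7]. We do not claim that those inequalities imply it.

### B. Robust Approximate Simulation

The first definition is that of [2], [7], restricted to admissible trajectories and required to cover all their initial states.

**Definition 1.** A set $\mathcal R$ of pairs $(x_2,x_1)$ is a *robust approximate simulation relation of precision $\delta$ at speed $\nu$* if:

1. every initial state of an admissible trajectory is related to some $x_1$;
2. $\|y_1-y_2\|\le\delta$ on $\mathcal R$;
3. for every $(x_2,x_1)\in\mathcal R$, every admissible trajectory from $x_2$ and every disturbance, some trajectory of $\Sigma$ from $x_1$ keeps the pair in $\mathcal R$.

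**Definition 2.** The relation is *steady* if the trajectories in item 3 can be chosen so that
$$\operatorname{dist}(x_1(t),\mathcal E)\le\delta,\qquad \|x_1(t)-x_1(t')\|\le\delta\quad\text{whenever }|t-t'|\le1.$$
We write $\delta^*(\nu,\bar c)\in[0,\infty]$ for the infimum of the precisions of steady relations.

Steadiness says that the plant is nearly at rest when the precision is small. Embedding-based designs for the integrator have this property. Indeed, a relation that keeps $x_1$ within $\delta$ of $\pi(y_2)$, for a Lipschitz map $\pi:\mathcal Y\to\mathcal E$, is steady with precision $O(\delta+\nu)$.

Below, $\beta$ and $\beta_0,\beta_1,\dots$ denote positive constants that depend only on $\Sigma,\mathcal Y,\mathcal E,\gamma,\lambda$, unless stated otherwise. The value of $\beta$ may change from line to line.

## III. Main Results

We first associate finite games with the map $h:\mathcal E\to\mathcal Y$. We then show that they determine the optimal precision for the integrator, and finally pass to other abstractions.

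### A. Finite Games for a PWA System

**Coordinates.** A *complex* is a family of subsets of a finite vertex set that is closed under taking subsets. Its members are called simplices.

**Lemma 1.** There are complexes $\mathcal K_{\mathcal E}$ on $V=V_0\sqcup V_\infty$ and $\mathcal K_{\mathcal Y}$ on $W=W_0\sqcup W_\infty$, and a map $\phi:V\to W$ with $\phi^{-1}(W_0)=V_0$, with the following properties.

1. There are bi-Lipschitz coordinates $\xi\mapsto p$ and $y\mapsto q$ that map $\mathcal E$ and $\mathcal Y$ onto
$$\Big\{p\in\mathbb R^V_{\ge0}:\operatorname{supp}p\in\mathcal K_{\mathcal E},\ \sum_{v\in V_0}p_v=1\Big\},\qquad \Big\{q\in\mathbb R^W_{\ge0}:\operatorname{supp}q\in\mathcal K_{\mathcal Y},\ \sum_{w\in W_0}q_w=1\Big\}.$$
2. In these coordinates, $h$ is given by $(\phi p)_w=\sum_{\phi(v)=w}p_v$.
3. Simplices of $\mathcal K_{\mathcal Y}$ have at most $d+1$ vertices. Every simplex of $\mathcal K_{\mathcal E}$ lies in one that meets $V_0$.
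4. If $q\ge0$ is supported on a simplex contained in $W_\infty$, there is a point $y(q)\in\mathcal Y$, affine in $q$, whose coordinates are within $\beta$ of $q$.

*Proof.* By (A2), the graph of $h|_{\mathcal E}$ is closed, hence polyhedral. Let $\hat{\mathcal E}$ and $\hat{\mathcal Y}$ be the closures of
$$\{t(1,h(\xi),\xi):t\ge0,\ \xi\in\mathcal E\},\qquad\{t(1,y):t\ge0,\ y\in\mathcal Y\}.$$
Both are finite unions of polyhedral cones. The projection $\mathrm{pr}$ that drops the last block maps $\hat{\mathcal E}$ into $\hat{\mathcal Y}$. By (A2), $\|z\|\le\beta\|\mathrm{pr}\,z\|$ on $\hat{\mathcal E}$. Hence
$$\{z\in\hat{\mathcal E}:\|\mathrm{pr}\,z\|_\infty=1\}\quad\text{and}\quad\{z\in\hat{\mathcal Y}:\|z\|_\infty=1\}$$
are compact polyhedra, and the second has dimension $d$.

A piecewise linear map between compact polyhedra is simplicial for suitable triangulations [14, Thm. 2.14]. Apply this to $\mathrm{pr}$, and let $\phi$ be the vertex map. Every point of either cone is then a unique nonnegative combination of vertices whose support is a simplex. Let $V_0$ and $W_0$ consist of the vertices with positive first entry, rescaled to make that entry $1$. The coordinates of $\xi$ and $y$ are the coefficients of $(1,h(\xi),\xi)$ and $(1,y)$.

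The inverse of each coefficient map is linear. The coefficient map itself is continuous, and linear on each simplicial cone. For two such cones $Z,Z'$ and points $z\in Z$, $z'\in Z'$, Hoffman's bound [15] gives $z''\in Z\cap Z'$ with $\|z-z''\|\le\beta\|z-z'\|$. Thus the coefficient map is globally Lipschitz. This proves items 1 and 2. Item 3 follows from the dimension count and the density of points with positive first entry.

For item 4, write $\sum_wq_ww=(0,y')$. If $\mathcal Y$ is bounded, then $y'=0$. If $\mathcal Y$ is convex, then $y'$ is a recession direction. In both cases take $y(q)=y_*+y'$ for a fixed $y_*\in\mathcal Y$, and use the Lipschitz property on $\hat{\mathcal Y}$. ∎

Tracking now has a simple description. The abstraction puts a weight $q_w$ on each vertex $w$. The plant must place this weight on vertices in $\phi^{-1}(w)$, and the occupied vertices must form a simplex. Moving a large weight takes a long time, during which the abstraction can rearrange small weights. The games record this hierarchy of sizes.

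**Games.** For $r\in\{0,\dots,d+1\}$, the game $\Gamma_r$ is played by a *planner* and a *tracker* on the levels $l=-d,\dots,r-1$. Lower levels represent larger weights.

A legal planner state assigns to each level a pair $(\sigma_l,\tau_l)$ of subsets of $W$ such that:

- (P1) $\sigma_l\cup\tau_l\subseteq\sigma_{l+1}\cap\tau_{l+1}$ for $l<r-1$, and $\sigma_{r-1}\cup\tau_{r-1}\in\mathcal K_{\mathcal Y}$;
- (P2) $\sigma_l$ and $\tau_l$ lie in $W_\infty$ if $l<0$, and each meets $W_0$ if $l\ge0$.

The *level* of $w$ is the least $l$ with $w\in\sigma_l\cap\tau_l$. If there is none, $w$ is *inactive*. A legal tracker state assigns to each active $w$ a pair $(a_w,b_w)$ of vertices in $\phi^{-1}(w)$, such that all these vertices together form a simplex of $\mathcal K_{\mathcal E}$. Let $\mathcal S$ be the finite set of legal positions.

There are $J=2(d+r)$ clocks, numbered $1,\dots,J$ from slowest to fastest in the order
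$$\mathsf P_{-d},\ \mathsf T_{-d},\ \mathsf P_{-d+1},\ \mathsf T_{-d+1},\ \dots,\ \mathsf P_{r-1},\ \mathsf T_{r-1}.$$
In a *round of type $j$*, the clocks $j,\dots,J$ tick and the players move in turn.

1. For each ticking $\mathsf P_l$, the planner replaces $(\sigma_l,\tau_l)$ by $(\tau_l,\tau_l')$, with $\tau_l'$ of its choice. The new planner state must be legal. Choosing every $\tau_l'=\tau_l$ is always allowed.
2. For each $w$ whose new level $l$ has a ticking $\mathsf T_l$, the tracker replaces $(a_w,b_w)$ by $(b_w,b_w')$, with $b'_w$ of its choice. A newly active vertex receives a pair $(b_w',b_w')$. Inactive vertices lose their pairs. The tracker loses if it cannot produce a legal state.

The set of vertices of level $l$ can change only when $\mathsf T_l$ ticks, so these rules are well defined.

For $S\subseteq\mathcal S$, let $\Phi_j(S)$ be the set of positions from which the tracker can force a round of type $j$ to end in $S$. Put $N=(2^{|\mathcal S|}+1)!$, and define by composition
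$$\Psi_J=\mathrm{id},\qquad \Psi_j=(\Psi_{j+1}\Phi_{j+1})^{N-1}\Psi_{j+1},\qquad j=J-1,\dots,0.$$
We say that *the tracker wins $\Gamma_r$* if every legal planner state extends to a position in $\Psi_0(\mathcal S)$. This is a finite condition.

To play in real time we need a *schedule*. The half-line $[0,\infty)$ is the only *window* of clock $0$. For $j<J$, each window of clock $j$ is cut into consecutive *batches*, and each batch into $N$ windows of clock $j+1$. Only finitely many windows may meet a bounded interval, and a clock ticks when one of its windows ends. The schedule may be built online, provided it is known at the start of each batch whether that batch is the last in its window.

**Lemma 2.** If the tracker wins $\Gamma_r$, it can play forever from every initial planner state under every schedule. Otherwise, under every fixed schedule, the planner has an initial state and a strategy that defeat the tracker in finite time.

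*Proof.* Let $\Theta$ be any self-map of the power set of $\mathcal S$. After $N-1$ iterations, every orbit of $\Theta$ lies on a cycle whose length divides $N$. Thus $\Theta^{2N-1}=\Theta^{N-1}$, which gives
$$\Psi_j\Phi_{j+1}\Psi_j=\Psi_j. \tag{4}$$

We claim that the tracker can force a window of clock $j\ge1$ to end in $S$ if it starts in $\Psi_j(S)$, and that the planner can prevent this otherwise. Rounds at the endpoints of the window are not counted. The claim is trivial for $j=J$.

Assume it for $j+1$. A batch consists of $N$ windows of clock $j+1$ separated by rounds of type $j+1$, so its predecessor operator is $\Psi_j$. Consecutive batches are also separated by a round of type $j+1$. By (4), any finite number of batches again has operator $\Psi_j$. For online play, the tracker aims at $S$ in the last batch and at $\Phi_{j+1}\Psi_j(S)$ in every other batch. This proves the claim.

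For $j=0$ and $S=\mathcal S$, the same rule lets the tracker continue forever from $\Psi_0(\mathcal S)$. From outside this set, the planner wins within the first batch. ∎

Under a schedule, the time during which $w$ is active is tiled by whole windows of the clocks $\mathsf T_l$, where $l$ is its current level. We call these the *windows of $w$*. The pair $(a_w,b_w)$ is updated at the start of each and is constant inside it.

### B. Integrator Abstraction for a PWA System Under Disturbances

Put $\alpha_r=r/(r+1)$ for $0\le r\le d$, and $\alpha_{d+1}=1$.

**Interface.** A winning strategy converts the abstract output into a slowly varying set-point.

**Lemma 3.** Suppose that the tracker wins $\Gamma_r$, and let $\varepsilon=\nu^{\alpha_r}+\nu$. From any $\nu$-Lipschitz path $y:[0,\infty)\to\mathcal Y$ one can causally construct $\xi(t)\in\mathcal E$ with
$$\|h(\xi(t))-y(t)\|\le\beta\varepsilon,\qquad \|\xi(t)-\xi(t')\|\le\beta\varepsilon(1+|t-t'|). \tag{5}$$

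*Proof.* Rescale time by a factor $\beta\nu$ so that the coordinates $q(t)$ of $y(t)$ are $1$-Lipschitz in $\|\cdot\|_1$. Let $q_{(1)}\ge q_{(2)}\ge\cdots$ be the sorted coordinates, padded with zeros. They are $1$-Lipschitz, and Lemma 1 gives
$$q_{(1)}\ge\tfrac1{d+1},\qquad q_{(d+1)}\le1,\qquad q_{(d+2)}=0.$$
For $b\ge0$ we have
$$q_w\le\tfrac12(q_{(j)}+b)\ \Longrightarrow\ q_w\le q_{(j+1)}+b. \tag{6}$$
Indeed, either $q_w<q_{(j)}$ and so $q_w\le q_{(j+1)}$, or the premise forces $q_w\le b$.

*Step 1: thresholds.* Let $\Lambda=3N^2+2(d+1)$. On the negative levels, set
$$\theta_{j-d-1}=\Lambda^{-j}\big(q_{(j)}+\Lambda^{d+1}\big),\qquad j=1,\dots,d.$$
On the levels $0\le l<r$, use one of the following choices.

- If $r\le d$, set $L=\max\{\Lambda,\nu^{-1/(r+1)}\}$, $\rho=L^{-r}$ and $\theta_l=L^{-l-1}$.
- If $r=d+1$, set $L=1$, $\rho=\min\{\nu,1\}$ and $\theta_l=\Lambda^{-l-1}(\min\{q_{(l+1)},1\}+\rho)$.

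In both cases $L\nu+\rho\le\beta\varepsilon$. Each $\theta_l$ is $1$-Lipschitz in time and bounded away from zero. Moreover, for some $\beta_0$:

- (T1) $\theta_{l+1}\le\theta_l/\Lambda$. Also $\theta_l>1$ for $l<0$, and $\theta_l\le1/(d+1)$ for $l\ge0$.
- (T2) If $l=-d$ or $q_w\le2\theta_{l-1}$, then $q_w\le\beta_0L\theta_l$.
- (T3) If $q_w\le2\theta_{r-1}$, then $q_w\le\beta_0\rho$.

Property (T1) is immediate. Property (T2) for $l<0$ follows from $q_w\le q_{(1)}$ and (6). By (6), $q_w\le2\theta_{-1}$ implies $q_w\le2\Lambda^{d+1}$. This gives (T3) for $r=0$. It also gives (T2) for $l=0$, because $L\theta_0\ge1/(\Lambda(d+1))$.

The remaining cases are immediate when $r\le d$. When $r=d+1$ and $1\le l\le d+1$, the inequality $q_w\le2\theta_{l-1}$ implies $q_w\le1$, and then (6) gives $q_w\le\min\{q_{(l+1)},1\}+\rho$. This yields (T2) for $l\le d$ and (T3) for $l=d+1$.

*Step 2: schedule.* Each $\mathsf P_l$-window is a single batch of $N$ equal $\mathsf T_l$-windows. Each $\mathsf T_{l-1}$-window (the half-line, if $l=-d$) is cut into batches of $N$ equal $\mathsf P_l$-windows as follows. Suppose a batch starts at $t_0$ and time $R$ remains in the window. If $R\ge\theta_l(t_0)/20$, the batch has length $\theta_l(t_0)/40$. Otherwise it has length $R$ and is the last one.

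We claim that, for every $t$ in the closure of such a batch,
$$\theta_l(t)/50\le\text{length of the batch}\le\theta_l(t)/19. \tag{7}$$
Use induction on $l$. For $l>-d$, the enclosing window has length at least $\theta_{l-1}(t_0)/(50N^2)\ge\theta_l(t_0)/20$, where $t_0$ is its starting time. So its first batch is not its last. A last batch is at least as long as its predecessor, and hence has length at least $\theta_l(t_0)/41$, where $t_0$ is now its own starting time. Thus every batch has length between $\theta_l(t_0)/41$ and $\theta_l(t_0)/20$. Since $\theta_l$ is $1$-Lipschitz, (7) follows.

*Step 3: planner moves.* At each tick $t$ of $\mathsf P_l$, take
$$\tau_l'=\{w:q_w(t)\ge\theta_l(t)\}.$$
At time $0$, use this set for both $\sigma_l$ and $\tau_l$.

Let $I_l$ be the closed union of the current $\mathsf P_l$-window and the preceding one, if any. It contains the times at which $\sigma_l$ and $\tau_l$ were sampled, and $I_{l+1}\subseteq I_l$. Apply (7) at the start of the current window. Since $N\ge2$, we obtain $|I_l|\le\theta_l(t)/18$ for all $t\in I_l$. As $q_w-\theta_l$ is $2$-Lipschitz, on $I_l$ we have
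$$w\in\sigma_l\cup\tau_l\ \Rightarrow\ q_w\ge\theta_l/2,\qquad w\notin\sigma_l\cap\tau_l\ \Rightarrow\ q_w\le2\theta_l. \tag{8}$$

The first implication and (T1) give the inclusions in (P1). They also give $\sigma_{r-1}\cup\tau_{r-1}\subseteq\operatorname{supp}q(t)\in\mathcal K_{\mathcal Y}$. Every $w\in W_0$ has $q_w\le1$, and some $w\in W_0$ has $q_w\ge1/(d+1)$, so (T1) gives (P2). The planner moves are therefore legal. By Lemma 2, the tracker can answer them forever.

*Step 4: set-points.* For an active $w$, let $s_w(t)\in[0,1]$ be the elapsed fraction of its current window. With $e_v$ the unit vectors of $\mathbb R^V$, define
$$\tilde p(t)=\sum_{w\text{ active}}\max\{q_w-\beta_0\rho,0\}\,\big[(1-s_w)e_{a_w}+s_we_{b_w}\big].$$
Its support is a simplex. By (8) and (T3), $q_w\le\beta_0\rho$ on the closure of any interval in which $w$ is inactive. Together with the update rule for pairs, this shows that $\tilde p$ is continuous and that $\|\phi\tilde p-q\|_1\le(d+1)\beta_0\rho$.

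A vertex of level $l$ has $q_w\le\beta_0L\theta_l$ by (8) and (T2). Its window has length at least $\theta_l/(50N^2)$ by (7). Hence, almost everywhere,
$$\|\dot{\tilde p}\|_1\le1+100(d+1)N^2\beta_0L.$$

The total weight of $\tilde p$ on $V_0$ falls short of $1$ by an amount in $[0,(d+1)\beta_0\rho]$. By Lemma 1(3), we can add this amount to a vertex of $V_0$ while keeping the support a simplex. Let $\xi(t)$ be the resulting point of $\mathcal E$. In the original time scale,
$$\|h(\xi(t))-y(t)\|\le\beta\rho,\qquad\|\xi(t)-\xi(t')\|\le\beta(L\nu|t-t'|+\rho).$$
This proves (5). ∎

Choose $t_s\ge1$ with $\gamma e^{-\lambda t_s}\le1/2$. Apply Lemma 3 to $y=y_2$, and define the interface by
$$u_1(t)=\kappa\big(x_1(t),\xi(jt_s)\big),\qquad t\in[jt_s,(j+1)t_s). \tag{9}$$
It uses the bound $\nu$, the plant state and the past of $y_2$.

**Theorem 1.** Let Assumption 1 hold, and let the abstraction be the integrator.

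1. If the tracker wins none of $\Gamma_0,\dots,\Gamma_{d+1}$, then $\delta^*(\nu,\bar c)=\infty$ for all $\nu>0$ and $\bar c\ge0$.
2. Otherwise, let $\Gamma_{r^*}$ be the last game that the tracker wins, and put $\alpha=\alpha_{r^*}$. For all $\nu>0$ and $\bar c\ge0$, the interface (9) built from $\Gamma_{r^*}$ guarantees, along admissible trajectories,
$$\|y_1(t)-y_2(t)\|\le\beta\big(2^{-t/t_s}\|x_1(0)-\xi(0)\|+\nu^\alpha+\nu+\bar c\big). \tag{10}$$
It yields a steady relation of precision $\beta(\nu^\alpha+\nu+\bar c)$. Moreover,
$$\beta^{-1}\nu^\alpha\le\delta^*(\nu,0)\le\beta\nu^\alpha\qquad\text{for }0<\nu\le1. \tag{11}$$

If $h$, $\mathcal E$ and $\mathcal Y$ have rational data, the case that holds and the value of $\alpha$ are computable.

*Proof.* *Upper bound.* We use only (5) and Assumption 1. Let $E_j=\|x_1(jt_s)-\xi(jt_s)\|$. By (A1) and (5),
$$E_{j+1}\le\tfrac12E_j+\gamma\bar c+\beta\varepsilon.$$
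Summing this recursion and applying (A1) between sampling times gives
$$\|x_1(t)-\xi(t)\|\le\beta\big(2^{-t/t_s}E_0+\varepsilon+\bar c\big). \tag{12}$$
Now (A2) and (5) give (10).

Let $\mathcal R$ consist of all pairs $(x_2(t),x_1(t))$ that occur in closed-loop runs with $x_1(0)=\xi(0)$. Admissible trajectories can be concatenated and the interface is causal. Hence a run can be continued from any of its points along any admissible trajectory and any disturbance. By (5), (10) and (12), $\mathcal R$ is a steady relation of precision $\beta(\varepsilon+\bar c)$.

*Lower bound from a lost game.* Suppose that the tracker does not win $\Gamma_r$. Let $\mathcal R$ be a steady relation of precision $\delta$ at speed $\nu$, and set the disturbance to zero. We show that if $\delta$ is too small, $\mathcal R$ provides a tracker strategy that never loses.

Let $U$ be a positive multiple of $N^2$, and put $D_l=U^{r-1-l}$. Use the periodic schedule in which $\mathsf T_l$-windows have length $D_l$ and $\mathsf P_l$-windows have length $D_lU/N$. Rounds then take place at the positive integer times. For $\tau\subseteq W$, let
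$$\chi(\tau)=\mathbf 1_\tau/\max\{1,|\tau\cap W_0|\}.$$
Let $s_l(t)$ be the elapsed fraction of the current $\mathsf P_l$-window. Translate the planner's play into the continuous path
$$q(t)=\omega\sum_{l=-d}^{r-1}D_l\big[(1-s_l)\chi(\sigma_l)+s_l\chi(\tau_l)\big]. \tag{13}$$
Its support is a simplex by (P1).

If $r\ge1$, take $\omega^{-1}=\sum_{l=0}^{r-1}D_l$. By (P2), $q(t)$ is then the coordinate vector of a point $y_2(t)\in\mathcal Y$. If $r=0$, let $\omega>0$ be arbitrary and take $y_2(t)=y(q(t))$ from Lemma 1(4). In both cases $y_2$ is $(\beta_1\omega/U)$-Lipschitz. We require
$$\beta_1\omega/U\le\nu. \tag{14}$$

Choose $x_1(0)$ related to $y_2(0)$. The planner state at an integer time $t$ fixes $y_2$ on $[t,t+1]$. Extend this piece by a constant, and use Definitions 1 and 2 to obtain $x_1(t+1)$. Choose a set-point within $\delta$ of $x_1(t)$, and let $p(t)$ be its coordinates. Steadiness, (A2) and Lemma 1 give
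$$\|p(t+1)-p(t)\|_1\le\Delta,\qquad\|\phi p(t)-q(t)\|_1\le\Delta,$$
where $\Delta=\beta_2\delta$ if $r\ge1$, and $\Delta=\beta_2(\delta+1)$ if $r=0$. The vector $p(t)$ is available before the tracker moves at time $t$.

Suppose that
$$\Delta\le\frac{\omega}{8(d+1)|V|}. \tag{15}$$
At the start $t_1$ of each window of $w$, let the tracker choose a vertex $b_w'\in\phi^{-1}(w)$ that maximizes $p_v(t_1)$. At time $0$, use this vertex for both entries of the pair.

We check that this strategy is always legal. Fix an integer $t$ and an active $w$ whose current window starts at $t_1\le t$. Let $[t_0,t_1]$ be its preceding window, if $w$ was active just before $t_1$. Let $D$ be the larger of the lengths of these windows, or the length of the current one if there is no preceding window.

By (13), $q_w\ge\omega D_l/(d+1)$ on the closure of any window in which $w$ has level $l$. Both closures contain $t_1$, so
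$$m:=(\phi p(t_1))_w\ge\frac{\omega D}{2(d+1)}>0.$$
In particular, $\phi^{-1}(w)$ is nonempty. Put $\mu=m/(4|V|)$. By (15), $p$ moves by at most $\Delta D\le\mu$ on each of $[t_0,t_1]$ and $[t_1,t]$. Therefore
$$p_{b_w}(t)\ge m/|V|-\mu>0.$$
If there is no preceding window, then $a_w=b_w$. Otherwise $a_w$ was the maximizer at $t_0$, and
$$p_{a_w}(t)\ge(m-\mu)/|V|-2\mu\ge\mu>0.$$
All the tracker's vertices thus lie in $\operatorname{supp}p(t)$, which is a simplex. The tracker never loses, contradicting Lemma 2. Hence (15) fails whenever (14) holds.

If $r=0$, we may take $\omega$ arbitrarily large and then choose $U$ to satisfy (14). So no finite $\delta$ is possible, which proves item 1.

If $r\ge1$, then $U^{1-r}/2\le\omega\le U^{1-r}$. Let $U$ be the least multiple of $N^2$ with $U^r\ge\beta_1/\nu$. Then (14) holds, and $U\le\beta\nu^{-1/r}$ for $\nu\le1$. Consequently
$$\delta\ge\beta^{-1}\nu^{(r-1)/r}.$$
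Taking $r=r^*+1$ proves the lower bound in (11) when $r^*\le d$.

*Lower bound for $r^*=d+1$.* Let $y_2$ traverse a fixed segment of $\mathcal Y$ of length $\ell>0$ at speed $\nu$, and put $j=\lceil\ell/\nu\rceil$. Compare set-points within $\delta$ of $x_1(0)$ and $x_1(j)$. Steadiness and (A2) give
$$\ell\le2(1+\gamma)\delta+\gamma(j+2)\delta. \tag{16}$$
Thus $\delta\ge\nu/\beta$ for $\nu\le1$.

*Computability.* For rational data, the triangulations in Lemma 1 can be constructed by rational polyhedral operations. Each of the $d+2$ winning conditions is then a finite computation. ∎

**Remark 2.** The disturbance term is also optimal when some direction is unactuated. In either situation of Remark 1, suppose that a unit vector $\psi$ satisfies $\psi^TB_i=0$ for all $i$. Then $|\psi^T(A_ix+f_i)|\le\beta\operatorname{dist}(x,\mathcal E)$ on $\mathcal X_i$. Under $c=\bar c\psi$, steadiness gives
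$$\delta\ge\psi^T(x_1(1)-x_1(0))\ge\bar c-\beta\delta.$$
So, in case 2 of Theorem 1, $\delta^*(\nu,\bar c)$ is of order $\nu^\alpha+\bar c$ for $\nu\le1$.

### C. Linear and PWA Abstractions for a PWA System Under Disturbances

The interface depends on the abstraction only through its output. No joint partition or matching of modes is therefore needed.

**Theorem 2.** Let Assumption 1 hold.

1. In case 2 of Theorem 1, the bound (10) and the steady relation of precision $\beta(\nu^\alpha+\nu+\bar c)$ hold for the admissible trajectories of every linear or PWA abstraction. The constant does not depend on the abstraction.
2. Let $\mathcal Y=\mathbb R^k$. Suppose that the abstraction is (2), that $\bar F=F+GK_a$ is Hurwitz for some $K_a$, and that $H\bar F^{-1}G$ has rank $k$. Then all conclusions of Theorem 1 about $\delta^*$ hold for this abstraction, with constants that may depend on it.

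*Proof.* The upper bound in Theorem 1 used only that admissible outputs are $\nu$-Lipschitz paths in $\mathcal Y$, and that admissible trajectories can be concatenated. This proves item 1.

For item 2, choose a matrix $R$ such that $\Pi=-\bar F^{-1}GR$ satisfies $H\Pi=I$. Given a $\nu'$-Lipschitz path $y$, apply $u_2=K_ax_2+Ry$ and put $z=x_2-\Pi y$. Then
$$\dot z=\bar Fz-\Pi\dot y,\qquad y_2-y=Hz,\qquad\dot y_2=H\bar Fz.$$
Since $\bar F$ is Hurwitz, there is a fixed centered ellipsoid $\mathcal B$ such that $\nu'\mathcal B$ is invariant for $z$. Take $\nu'=\nu/\beta_3$, with $\beta_3\ge1$ so large that $\|Hz\|\le\nu$ and $\|H\bar Fz\|\le\nu$ on $\nu'\mathcal B$.

If $\mathcal R$ is a steady relation for (2) of precision $\delta$ at speed $\nu$, then
$$\{(y,x_1):\ (x_2,x_1)\in\mathcal R\text{ for some }x_2\in\Pi y+\nu'\mathcal B\}$$
is a steady relation for the integrator, of precision $\delta+\nu$ at speed $\nu'$.

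Next let $y$ be an unending ramp of speed $\nu'$, starting with $z=0$. The argument for (16) gives
$$\nu'j-2\nu\le2(1+\gamma)\delta+\gamma(j+2)\delta\quad\text{for all integers }j\ge1.$$
Hence $\nu'\le\gamma\delta$, and so $\delta+\nu\le(1+\gamma\beta_3)\delta$. The lower bounds of Theorem 1 now transfer to (2). ∎

For comparison with [7], write $u_2=K_ax_2+\bar u_2$. Then
$$\|\dot y_2\|\le\|H\bar F\|\,\|x_2\|+\|HG\|\,\|\bar u_2\|.$$
When $\alpha=1$, (10) therefore implies a bound of the form in [7] without the additive constant. It is stronger in that it tends to zero with $\nu$ and $\bar c$, however far the abstraction travels.

The games can be very large. For square continuous plants, a determinant test is sufficient for the best exponent.

**Corollary 1.** Suppose that the vector field and the output of $\Sigma$ are continuous, that $B_i=B\in\mathbb R^{n\times k}$, and that (3) holds with a common gain. Let $\mathcal Y=\mathbb R^k$, and let $\mathcal E$ be the set of all states that are equilibria for some input. If the matrices
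$$Z_i=\begin{bmatrix}A_i&B\\ C_i&0\end{bmatrix}$$
have determinants of the same nonzero sign, then Assumption 1 holds and $\alpha=1$.

*Proof.* Consider the continuous PWA map $(x,u)\mapsto(A_ix+Bu+f_i,\,h(x))$. A continuous PWA self-map of Euclidean space whose determinants have the same nonzero sign is onto, and its set-valued inverse is Lipschitz in the Hausdorff metric [16]. In particular, $\mathcal E$ is nonempty. Remark 1(a) gives (A1). Continuity of $h$ and invertibility of the $Z_i$ give (A2).

The Lipschitz inverse lets us choose successive $\xi_j\in\mathcal E$ with $h(\xi_j)=y_2(j)$ and $\|\xi_{j+1}-\xi_j\|\le\beta\nu$. Then $\xi(t)=\xi_{\lfloor t\rfloor}$ satisfies (5) with $\varepsilon=\nu$. Hence $\delta^*(\nu,0)\le\beta\nu$, and Theorem 1 forces $\alpha=1$. ∎

## IV. Examples

The examples below are analytical and use the integrator abstraction.

### A. Case 1: Linear Precision

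In the situation of Remark 1(b), $\xi=Py_2$ satisfies (5) with $\varepsilon=\nu$, so $\alpha=1$. This covers both plants in [7], for any partition.

The first plant is a triple integrator with mode-dependent input gain. Take $P=[I\ 0\ 0]^T$ and $Q_i=0$. With the gains of [7], every mode has the same closed-loop matrix. Its characteristic polynomial on each axis is $s^3+13s^2+52.3s+52$, which is Hurwitz.

The second plant has
$$A_i=\eta_i\begin{bmatrix}I&I\\0&I\end{bmatrix},\qquad B_i=\eta_i\begin{bmatrix}0\\I\end{bmatrix},\qquad C_i=[I\ \ 0],\qquad\eta_i\in\{\tfrac12,1,2\}.$$
Take $P=[I\ \ {-I}]^T$, $Q_i=I$ and $K_i=-[50I\ \ 10I]$. The closed-loop matrices are positive multiples of one matrix, whose polynomial on each axis is $s^2+8s+41$. Thus (3) holds.

For both plants, the optimal steady precision on the whole plane is of order $\nu+\bar c$ for $\nu\le1$, by Theorem 1 and Remark 2.

### B. Case 2: Precision That Does Not Vanish

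Let $\dot x_1=u_1+c$ and $y_1=|x_1|$. The regulator equations of [7] hold in the two modes with $P_i=\pm1$ and $Q_i=0$, and (3) holds with $K_i=-1$. Yet the error is at least $|y_2|$ whenever $y_2<0$.

For $\mathcal E=\mathcal Y=\mathbb R$, no finite precision exists. For $\mathcal E=\mathcal Y=[-1,1]$, we have $\alpha=0$. Thus mode-wise regulator equations and stability do not suffice to remove the term in $\|x_2\|_\infty$. The example also shows that the sign condition in Corollary 1 cannot be dropped.

### C. Case 3: Fractional Precision

Fix $1\le j\le d$. The plant has state $(s,z,v)\in\mathbb R^{3d}$, input $(u',u'')$ and undisturbed dynamics
$$\dot s=u',\qquad\dot z=v,\qquad\dot v=u''.$$
Define continuous PWA functions by
$$g_0=1,\qquad g_l=\max_{\epsilon=\pm1}\min\{\epsilon s_l,\ g_{l-1}-\epsilon z_l\},\qquad l=1,\dots,j.$$
The output is $y_1=(s,\max\{g_j,0\},v)$. Take
$$\mathcal Y=[-1,1]^d\times\{0\}\times\{0\},\qquad\mathcal E=\{(s,z,0):s,z\in[-1,1]^d,\ g_j\le0\}.$$
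The dynamics are linear and controllable, and $\mathcal E$ is a bounded set of equilibria. So Assumption 1 holds.

**Proposition 1.** This plant has $\alpha=j/(j+1)$. For $\nu\le2^{-j-1}$, every relation in the sense of Definition 1, steady or not, has precision $\delta>\nu^{j/(j+1)}/8$.

*Proof.* Put $\eta=\nu^{1/(j+1)}\le1/2$, and write $y_2=(y,0,0)$.

For the upper bound, let $s=y$, and let $z_l$ be $y_l/\eta$ clipped to $[-\eta^{l-1},\eta^{l-1}]$. We show by induction that $g_l\le\eta^l$. We always have $g_l\le|s_l|$. If $|y_l|\ge\eta^l$, then $z_l=\eta^{l-1}\operatorname{sign}y_l$, and $g_{l-1}\le\eta^{l-1}$ gives $g_l\le0$. This completes the induction.

Now replace $s_j$ by $0$ whenever $|y_j|<\eta^j$. Then $g_j\le0$ in all cases, so $(s,z,0)\in\mathcal E$. Since $\nu/\eta=\eta^j$, this set-point satisfies (5) with $\varepsilon=\eta^j$. Hence $\delta^*(\nu,0)\le\beta\eta^j$.

For the lower bound, suppose that $\delta\le\eta^j/8$, and set the disturbance to zero. The output bound forces $\|\dot z\|\le\delta$. Start at $y=0$ and carry out stages $l=1,\dots,j$, applying item 3 of Definition 1 at each stage. At the start of stage $l$, choose $\epsilon_l\in\{\pm1\}$ with $\epsilon_lz_l\le0$. Then move $y_l$ to $\epsilon_l\eta^l$ at speed $\nu$, keeping the other coordinates fixed.

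Stages $l,\dots,j$ together take time at most $2\eta^l/\nu$. At the end we therefore have
$$\epsilon_lz_l\le2\delta\eta^l/\nu\le\eta^{l-1}/4,\qquad\epsilon_ls_l\ge\eta^l-\delta\ge\eta^l/2.$$
If $g_{l-1}\ge\eta^{l-1}/2$, then
$$g_l\ge\min\{\eta^l/2,\ \eta^{l-1}/4\}=\eta^l/2.$$
By induction, $g_j\ge\eta^j/2>\delta$, which contradicts the output bound. ∎

A Lipschitz embedding $\pi:\mathcal Y\to\mathcal E$ with $h\circ\pi=\mathrm{id}$ would give $\alpha=1$. These plants therefore have no such embedding, although their precision tends to zero with $\nu$.

## V. Conclusion

Under Assumption 1, we determined the optimal order of steady approximate simulation of an integrator by a PWA system. The precision is either infinite or, without disturbances and at small speeds, of order $\nu^\alpha$ with $\alpha\in\{0,\frac12,\dots,\frac d{d+1},1\}$. Finite games identify the case. When the precision is finite, they also supply a robust interface that serves any linear or PWA abstraction obeying the speed and workspace constraints.

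Two questions remain. The general lower bound concerns steady relations, and fast internal motion may do better on plants whose output does not reveal it. Also, the games and the constants obtained from them are very large, so efficient tests beyond Corollary 1 would be valuable.

## References

[1] M. Johansson, *Piecewise Linear Control Systems*. Springer, 2003.

[2] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, pp. 566–571, 2009.

[3] V. Kurtz, P. M. Wensing, and H. Lin, "Robust approximate simulation for hierarchical control of linear systems under disturbances," arXiv:2003.04136, 2020.

[4] Z. Huang, S. Li, M. Arcak, M. Zamani, and B. Zhong, "Hierarchical control for continuous-time systems via general approximate alternating simulation relations," arXiv:2604.28108, 2026.

[5] M. Rungger and M. Zamani, "Compositional construction of approximate abstractions of interconnected control systems," arXiv:1507.05014, 2015.

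[6] Z. Niu, A. Girard, and G. Scarciotti, "Approximate simulation-based hierarchical control of nonlinear systems," arXiv:2604.20509, 2026.

[7] Z. Song, V. Kurtz, S. Welikala, P. J. Antsaklis, and H. Lin, "Robust approximate simulation for hierarchical control of piecewise affine systems under bounded disturbances," arXiv:2203.02084, 2022.

[8] J. W. Burdick, "On the inverse kinematics of redundant manipulators: Characterization of the self-motion manifolds," in *Proc. IEEE Int. Conf. Robotics and Automation*, 1989.

[9] K. Hauser and S. Emmons, "Global redundancy resolution via continuous pseudoinversion of the forward kinematic map," *IEEE Trans. Automation Science and Engineering*, vol. 15, no. 3, 2018.

[10] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, no. 6, 1999.

[11] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE Conf. Decision and Control*, 2017.

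[12] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[13] A. Pavlov, A. Pogromsky, N. van de Wouw, and H. Nijmeijer, "On convergence properties of piecewise affine systems," *Int. J. Control*, vol. 80, no. 8, 2007.

[14] C. P. Rourke and B. J. Sanderson, *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[16] M. S. Gowda and R. Sznajder, "On the Lipschitzian properties of polyhedral multifunctions," *Mathematical Programming*, vol. 74, pp. 267–278, 1996.
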